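# The Price of Early Stopping in Hypervolume Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume Fine-Tuning (HVFT) adapts a pretrained generator to maximize the expected hypervolume of $n$ samples under a KL penalty. Its convergence guarantee needs this penalty, but its experiments drop the penalty and stop early. For a fixed per-candidate reward, this substitution costs nothing. We bound what it costs for expected hypervolume, assuming $n\ge2$, exact updates, and step sizes in the range of the original analysis. The *overhead* of an output is its KL divergence from the pretrained model divided by the least divergence that attains the same expected hypervolume, with an allowance of $4/(n(n-1))$ nats in the denominator.

With one objective, the worst-case overhead of a checkpoint is exactly $n$, and Gaussian pretrained models already force $n^2/(2n-1)$. With three or more objectives it is unbounded for every $n\ge2$, however the checkpoint is chosen. Averaging the checkpoints restores a guarantee: the overhead is at most $\kappa n+4$ for any number of objectives, where $\kappa=0.3178\ldots$. This is optimal up to the additive constant. When the number of objectives is unrestricted, no mixture of checkpoints can guarantee less than $\kappa(n+1)$.

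## 1 Introduction

A fine-tuned generator should propose better designs while staying close to the pretrained model that makes them plausible. Guevara et al. (2026) formalize this goal for several objectives. They maximize $F_n(p)-\alpha\,\mathrm{KL}(p\Vert p_0)$, where $F_n$ is the expected hypervolume of $n$ independent samples and $p_0$ is the pretrained distribution. Their method, HVFT, converges geometrically when $\alpha>0$. The maximizer lies on the *KL frontier*: no distribution reaches the same expected hypervolume with less divergence.

The penalty involves a density ratio that diffusion models do not readily provide. Their experiments therefore set $\alpha=0$, keep only the local penalty between consecutive iterates, and select a checkpoint. If the reward were a fixed function $f$, each checkpoint would be a tilt $p_0e^{tf}/Z$ and would lie exactly on the frontier. The hypervolume reward changes at every iteration, so this argument fails. We ask:

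> *How far from the KL frontier can HVFT be when early stopping replaces the penalty?*

Our contributions, for exact updates with admissible step sizes and $n\ge2$, are as follows:

- **A sharp factor for one objective.** Every checkpoint has overhead at most $n$, and no smaller constant is valid (Theorem 1).
- **No guarantee for three objectives.** For any $\Lambda$, we construct a finite instance on which HVFT must spend $\Lambda$ times the divergence of a competitor to obtain more than a $1/\Lambda$ fraction of its improvement (Theorem 2).
- **An optimal repair from the checkpoints.** Drawing each candidate from a random checkpoint gives overhead at most $\kappa n+4$. With sufficiently many objectives, no choice of mixture weights improves the leading constant (Theorem 3).

## 2 Related work

**Regularized fine-tuning.** HVFT instantiates Flow Density Control (De Santi et al., 2025), and its analysis uses relative smoothness (Bauschke et al., 2017; Lu et al., 2018). With one objective, $F_n$ is the expected best of $n$ rewards. Matrenok et al. (2026) study the KL-regularized version of that objective, and Monteiro Paes et al. (2026) study the KL frontier of a fixed reward. Our subject is the unregularized path and its distance from the frontier.

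**Early stopping as regularization.** Optimization paths have been compared with regularization paths by Suggala et al. (2018), Wu et al. (2025) and Paik et al. (2025), among others. For Euclidean gradient ascent on a smooth concave function $F$, the standard descent inequality and the triangle inequality give $\|x_k-x_0\|^2\le4\|q-x_0\|^2$ whenever $F(q)\ge F(x_k)$. For entropic mirror ascent, the descent inequality controls $\mathrm{KL}(q\Vert p_k)$ but not $\mathrm{KL}(p_k\Vert p_0)$. Since $F_2$ is quadratic, Theorem 2 shows that the Euclidean bound has no entropic analogue even for concave quadratics.

**Piecewise-constant limits.** Inverse scale space flows, and diagonal linear networks with small initialization, jump between optima on successive supports (Burger et al., 2013; Berthier, 2023; Pesme and Flammarion, 2023). Lemma 3 adapts this idea to HVFT. Berthier (2025) relates the time average of such a trajectory to the lasso path for least squares, which is the closest precedent we know for Theorem 3. That comparison is exact under a monotonicity condition. Ours needs no such condition, concerns the KL divergence at any scale, and has a sharp leading constant in $n$.

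## 3 Early-stopped Hypervolume Fine-Tuning

### 3.1 Expected hypervolume and the unregularized update

An *instance* consists of a design space $\mathcal X$, a measurable objective map $\mathbf r:\mathcal X\to[0,C]^M$, and a pretrained distribution $p_0$. The reference point is the origin, and $n\ge2$ is fixed. Write

$$R(x)=\prod_{m=1}^M[0,r_m(x)],\qquad S_p(u)=p\{x:u\in R(x)\},\qquad \phi(s)=1-(1-s)^n .$$

Expected hypervolume and the marginal hypervolume reward are

$$F(p)=\int\phi(S_p(u))\,du,\qquad f_p(x)=\int_{R(x)}\phi'(S_p(u))\,du. \tag{1}$$

Let $\langle f,p\rangle=\mathbb E_p[f]$, so that $\langle f_p,q\rangle=\int\phi'(S_p)S_q$. Besides (1), we use one result of Guevara et al. (2026, Appendix A.4). With $L_n=n(n-1)C^M/4$, whenever $\mathrm{KL}(q\Vert p)<\infty$,

$$0\le F(p)+\langle f_p,q-p\rangle-F(q)\le L_n\,\mathrm{KL}(q\Vert p). \tag{2}$$

The left inequality is concavity of $F$ and holds for all $p,q$.

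With $\alpha=0$, exact HVFT produces the *checkpoints*

$$p_{k+1}\propto p_k\exp(\eta_kf_{p_k}).$$

A step-size schedule is *admissible* if $0<\eta_k\le1/L_n$ and $\sum_k\eta_k=\infty$. This is the range of the original analysis at $\alpha=0$, with variable steps allowed. Under such a schedule, $F(p_k)$ is nondecreasing (Lemma 1). Finally, set

$$t_k=\sum_{i<k}\eta_i,\qquad K(p)=\mathrm{KL}(p\Vert p_0),\qquad \Delta_n=\frac4{n(n-1)} .$$

The overhead of $p$ is the supremum of $K(p)/(K(q)+\Delta_n)$ over all $q$ with $F(q)\ge F(p)$.

### 3.2 Stopping at a checkpoint

**Theorem 1 (One objective).** *Let $M=1$.*

*(a) For every instance and admissible schedule, $F(q)\ge F(p_k)$ implies*
$$K(p_k)\le n\,(K(q)+\Delta_n).$$

*(b) For every $\Lambda<n$, there are an instance and a distribution $q$ such that every admissible schedule has an index $k$ with*
$$F(p_k)<F(q),\qquad K(p_j)\ge\Lambda\,(K(q)+\Delta_n)\quad\text{for all }j\ge k .$$
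*If $\Lambda<n^2/(2n-1)$, one can take $p_0$ Gaussian and the objective linear, clipped to $[0,1]$.*

Part (a) holds because, with one objective, the coverage probability $S_{p_k}(u)$ never decreases. Competing objectives remove this monotonicity, and with three of them the guarantee fails completely.

**Theorem 2 (Unbounded overhead).** *For every $n\ge2$, $M\ge3$ and $\Lambda\ge1$, there are a finite instance and a distribution $q$ with $F(q)>F(p_0)$ such that every admissible schedule has an index $k$ with*
$$F(p_k)-F(p_0)\le\frac{F(q)-F(p_0)}{\Lambda},\qquad K(p_j)\ge\Lambda\,(K(q)+\Delta_n)\quad\text{for all }j\ge k .$$

Checkpoints before $k$ gain too little, and those from $k$ onward diverge too much. Thus no stopping rule helps, even one that knows the instance.

### 3.3 Averaging the checkpoints

Define

$$\bar p_k=\frac1{t_k}\sum_{i<k}\eta_ip_i,\qquad \kappa=\max_{\omega>0}\frac{1-e^{-\omega}}{1+\omega}=0.3178\ldots$$

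The maximum is attained at the positive root $\omega_*=1.146\ldots$ of $e^\omega=2+\omega$. To sample from $\bar p_k$, one picks a stored checkpoint independently for each candidate. No densities are needed.

**Theorem 3 (Optimal averaging).**

*(a) For every $M$, instance and admissible schedule, $F(q)\ge F(\bar p_k)$ implies*
$$K(\bar p_k)\le(\kappa n+4)\,(K(q)+\Delta_n).$$
*Moreover, $F(\bar p_k)\ge F(q)-(K(q)+\Delta_n)/t_k$ for every $q$.*

*(b) For every $\epsilon\in(0,1)$, there are a finite instance with $M=O(n/\epsilon)$ and a distribution $q$ with the following property. Under every admissible schedule, every mixture $p$ of checkpoints with $F(p)\ge F(q)$ satisfies*
$$K(p)\ge(1-\epsilon)\,\kappa(n+1)\,(K(q)+\Delta_n).$$
*The same lower bound holds for some average $\bar p_k$ with $F(\bar p_k)\le F(q)$.*

All proofs are in Appendix A.

## 4 Hard instances

### 4.1 One objective

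To improve the best of $n$ samples, it suffices to move about $1/n$ of the mass into the tail. Unregularized HVFT instead moves the whole distribution. It keeps the reward accumulated by designs that are no longer useful, so nothing returns their mass to the bulk of $p_0$.

### 4.2 Three objectives

We arrange the designs in many parallel layers. Each layer slightly trades the first objective against the second. Replacing one layer by the next improves $F$ only to second order, because the newly covered region was already covered almost as often as the abandoned one. We choose the pretrained probabilities so that HVFT visits the layers in order. It travels a fixed distance while gaining almost nothing.

### 4.3 Many objectives

Two families of designs offer almost the same private volume. The rarer family also covers a shared core, so HVFT finds it first and never adopts the other. An efficient distribution uses the rare family only enough to cover the core. No checkpoint gives appreciable mass to the cheaper family, so mixing checkpoints cannot recover this distribution.

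### 4.4 Discussion

A true penalty can remove the overhead. With a constant step, the update for $\alpha>0$ unrolls to

$$p_k\propto p_0\exp\Big(\eta\sum_{i<k}(1-\alpha\eta)^{k-1-i}f_{p_i}\Big),$$

a familiar identity in regularized policy iteration (Vieillard et al., 2020). This form needs no density ratio, provided the inner solver is regularized toward $p_0$. Our lower bounds show that the discounting in it cannot in general be replaced by stopping or mixing.

The results have limitations. They concern exact rewards, exact inner solves and admissible steps, and do not assess the published experiments. The hard instances use very small pretrained probabilities, whose size we have not optimized. We do not know whether checkpoint overhead is bounded for $M=2$, nor the optimal overhead of mixtures for fixed $M$.

## 5 Conclusion

For exact HVFT with admissible steps, early stopping does not replace the KL penalty. Its worst-case overhead is $n$ with one objective and unbounded with three. Averaging limits the overhead to $\kappa n+4$, which is within an additive constant of the best guarantee for checkpoint mixtures that holds for every number of objectives.

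## References

- H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- R. Berthier. Diagonal linear networks and the lasso regularization path. Preprint, 2025.
- M. Burger, M. Möller, M. Benning, S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.*, 2013.
- R. De Santi et al. Flow density control: Generative optimization beyond entropy-regularized fine-tuning. *NeurIPS*, 2025.
- J. Guevara, R. De Santi, A. Krause, R. Astudillo. Multi-objective generative optimization via expected hypervolume fine-tuning. arXiv:2611.05207, 2026.
- H. O. Hartley, H. A. David. Universal bounds for mean range and extreme observation. *Ann. Math. Statist.*, 1954.
- H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
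- S. Matrenok, N. Menet, N. Flammarion, A. Krause. Controlling sharpening in LLM post-training. arXiv:2611.03146, 2026.
- L. Monteiro Paes, N. Mackraz, B.-J. Theobald, F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.
- S. Paik, K. Zhou, M. Telgarsky, R. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. Preprint, 2025.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- A. Suggala, A. Prasad, P. Ravikumar. Connecting optimization and regularization paths. *NeurIPS*, 2018.
- N. Vieillard et al. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.

## Appendix A: Theory

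Write $f_k=f_{p_k}$, $F_k=F(p_k)$ and $w_k=1-S_{p_k}$. Integrals over $u$ range over $[0,C]^M$. The lower bounds use a parameter $T\to\infty$. All other parameters are fixed before $T$, and all estimates in $T$ are uniform over admissible schedules.

### A.1 Inequalities along the path

The following is the standard mirror-ascent calculation.

**Lemma 1.** *The sequence $F_k$ is nondecreasing. For all $q$ and $l\le j$,*

$$K(p_j)\le\sum_{k<j}\eta_k\langle f_k,p_j-p_k\rangle, \tag{3}$$

$$\sum_{l\le k<j}\eta_k\,(F(q)-F_k)\le\sum_{l\le k<j}\eta_k\langle f_k,q-p_k\rangle\le\mathrm{KL}(q\Vert p_l)+\Delta_n. \tag{4}$$

*Proof.* The update reads

$$\log\frac{p_{k+1}}{p_k}=\eta_k\big(f_k-\langle f_k,p_k\rangle\big)-\chi_k,$$

where the constant $\chi_k$ is nonnegative by Jensen's inequality. Integrating against $p_{k+1}$ and using (2) with $\eta_kL_n\le1$ gives

$$\chi_k=\eta_k\langle f_k,p_{k+1}-p_k\rangle-\mathrm{KL}(p_{k+1}\Vert p_k)\le\eta_k(F_{k+1}-F_k).$$

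Hence $F_k$ is nondecreasing, and $\sum_k\chi_k\le C^M/L_n=\Delta_n$.

The log-ratios between checkpoints are bounded. So for every $q$ of finite divergence,

$$\mathrm{KL}(q\Vert p_l)-\mathrm{KL}(q\Vert p_j)=\sum_{l\le k<j}\big[\eta_k\langle f_k,q-p_k\rangle-\chi_k\big].$$

This proves the second inequality in (4), and the first is concavity. Taking $l=0$ and $q=p_j$ proves (3). ∎

### A.2 One objective: proof of Theorem 1

**Part (a).** When $M=1$, the reward $f_k$ is a nondecreasing function of $r(x)$. Tilting by it can only increase the probability of $\{r(x)\ge u\}$. Therefore $w_j\le w_k$ for $j\ge k$, and

$$\langle f_k,p_j-p_k\rangle=n\int w_k^{n-1}(w_k-w_j)\le n\int(w_k^n-w_j^n)=n(F_j-F_k).$$

If $F(q)\ge F_j$, then (3) and (4) give

$$K(p_j)\le n\sum_{k<j}\eta_k(F(q)-F_k)\le n(K(q)+\Delta_n).$$

**Part (b).** Let $\mathcal X=\mathbb R$, $r(x)=\min\{x_+,1\}$, and $p_0\propto e^{-Tc(x)}$, where $c(x)=|x|^\beta$ and $1<\beta\le2$. Let $P_k$ be the distribution function of $p_k$. Each $f_k$ is nondecreasing, so $P_k$ decreases pointwise with $k$. By (1), almost everywhere,

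$$(\log p_k)'=T(\psi_k-c'),\qquad \psi_k(x)=\mathbf 1_{\{0<x<1\}}\,\frac nT\sum_{i<k}\eta_iP_i(x)^{n-1}.$$

Define $y_k\ge0$ by $c'(y_k)=nt_k/T$. Fix $y\in(0,1)$, and let $k$ be the last index with $y_k\le y$. Then $y_k\to y$. We show that $p_k$ converges weakly to $\delta_y$.

*Upper tail.* Since $\psi_i\le c'(y_i)$, the distribution $p_i$ is dominated in likelihood ratio by the density proportional to $\exp(T[c'(y_i)x-c(x)])$. This density concentrates at $y_i$, uniformly for $y_i\in[0,1]$. Hence, for each fixed $\epsilon'>0$,

$$P_i(y_i+\epsilon')=1-o(1)\quad\text{uniformly in }i\le k. \tag{5}$$

*Lower tail.* For $0<x<y$, bound the terms of $\psi_k(x)$ with $y_i\le x-\epsilon'$ by (5), and those with $y_i\ge x$ by $P_i\ge P_k$. Since $\epsilon'$ is arbitrary, we obtain uniformly in $x$

$$\psi_k(x)-c'(x)\ge(c'(y)-c'(x))\,P_k(x)^{n-1}-o(1).$$

Fix $\epsilon\in(0,y/2)$, and suppose that $P_k(y-2\epsilon)\ge\epsilon$ along a subsequence. Then $(\log p_k)'\ge-o(T)$ on $(-\infty,y)$, and $(\log p_k)'\ge\Omega(T)$ on $[y-2\epsilon,y-\epsilon]$. So the density everywhere on $[y-\epsilon,y]$ exceeds the density everywhere on $[-1,y-2\epsilon]$ by a factor $e^{\Omega(T)}$. It follows that $P_k(y-2\epsilon)\le P_0(-1)+o(1)=o(1)$, a contradiction.

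Thus $p_k\to\delta_y$ and $F_k\to y$. For $j\ge k$, the event $E=\{x>y-\epsilon\}$ has $p_j(E)\ge p_k(E)=1-o(1)$. Data processing gives $K(p_j)\ge p_j(E)\log(1/p_0(E))-\log2$. Since $\epsilon$ is arbitrary,

$$\inf_{j\ge k}K(p_j)\ge T(y^\beta-o(1)).$$

Now let $q$ have a density on $[0,1]$ with finite entropy. Then $K(q)=T\,\mathbb E_q[X^\beta]+o(T)$. Taking $y$ just below $F(q)$ proves the claim for every

$$\Lambda<F(q)^\beta/\mathbb E_q[X^\beta].$$

For $\beta=2$, let $q$ have distribution function $x^{1/(n-1)}$, the classical extremal shape for an expected maximum (Hartley and David, 1954). Then $F(q)=n/(2n-1)$ and $\mathbb E_q[X^2]=1/(2n-1)$, which gives $n^2/(2n-1)$.

For the general claim, let $q$ approximate $(1-s)\delta_0+s\delta_1$ weakly. The ratio approaches $\phi(s)^\beta/s$, which tends to $n$ as first $\beta\downarrow1$ and then $s\downarrow0$. ∎

### A.3 Averaging: proof of Theorem 3(a)

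**Lemma 2 (Moment inequality).** *For every bounded random variable $w\ge0$ and number $z\ge0$,*

$$n\operatorname{Cov}(w^{n-1},w)\le(\kappa n+2)\Big(n\,\mathbb E[w^{n-1}(w-z)]+z^n-(\mathbb Ew)^n\Big).$$

*Proof.* The case $w=0$ almost surely is immediate. Otherwise, by homogeneity, rescale so that $\mathbb Ew^n=\mathbb Ew^{n-1}=:a$. Put $h=n-1$ and $b=\mathbb Ew$.

Jensen's inequality gives $a\le1$ and $b\le a^{1/h}$. The AM–GM inequality $w^{n-1}\le\frac{n-2}{n-1}w^n+\frac1{n-1}w$ gives $b\ge a$. Young's inequality gives $naz\le z^n+ha^{n/h}$. It therefore suffices to prove

$$na(1-b)\le(\kappa n+2)\big(na-ha^{n/h}-b^n\big)\qquad\text{for }a\le b\le a^{1/h}.$$

The right side minus the left side is concave in $b$, so we need only check the endpoints. At $b=a^{1/h}$, the last parenthesis equals $na(1-b)$, and the inequality holds.

At $b=a<1$, we need $n(1-a)/W\le\kappa n+2$, where

$$W=(1-a^h)+h(1-a^{1/h}).$$

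Write $a=e^{-\omega}$. Using $1-e^{-x}\ge x/(1+x)$ for the second estimate, we have

$$\frac{1-a}{1-a^h}=1-a+\frac{a^h}{1+a+\dots+a^{h-1}}\le1-a+\frac1h,\qquad \frac{1-a}{h(1-a^{1/h})}\le\frac{1-a}\omega+\frac1h .$$

The function $(x,y)\mapsto(x^{-1}+y^{-1})^{-1}$ is increasing in each positive argument, and its partial derivatives sum to at most one. Hence

$$\frac{1-a}W\le\frac{1-e^{-\omega}}{1+\omega}+\frac1h\le\kappa+\frac1h .$$

Since $n/h\le2$, the lemma follows. ∎

*Proof of Theorem 3(a).* The last assertion follows from (4) and concavity.

For the first, put $t=t_k$, $\mu_i=\eta_i/t$ for $i<k$, and $D=K(q)+\Delta_n$. Expectations below are over an index drawn from $\mu$. Concavity gives $\langle f_j,p_j-p_i\rangle\le F_j-F_i$. Convexity of $K$ and (3) then give

$$K(\bar p_k)\le t\sum_{i<j<k}\mu_i\mu_j\langle f_i-f_j,p_j-p_i\rangle+t\sum_{i<j<k}\mu_i\mu_j(F_j-F_i). \tag{6}$$

The first term equals $t\int n\operatorname{Cov}(w_i^{n-1},w_i)\,du$. Apply Lemma 2 at each $u$, with $z=1-S_q(u)$. By (4), the first term is at most

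$$(\kappa n+2)\,t\,\big(\mathbb E\langle f_i,q-p_i\rangle+F(\bar p_k)-F(q)\big)\le(\kappa n+2)D .$$

Let $\bar F=\mathbb EF_i$, so that $\bar F\le F(\bar p_k)\le F(q)$. The second term of (6) is at most

$$t\,\mathbb E|F_i-\bar F|=2\sum_{i<k}\eta_i(\bar F-F_i)_+ .$$

Since $F_i$ is nondecreasing, the positive summands form an initial segment. By (4), this term is at most $2D$. Adding the two bounds completes the proof. ∎

### A.4 The limit of rare designs

Let $\mathcal X$ be finite, let $c:\mathcal X\to[0,\infty)$ have minimum zero, and take $p_0\propto e^{-Tc}$. For every $p$,

$$|K(p)-T\langle c,p\rangle|\le\log|\mathcal X|. \tag{7}$$

Let $p(\tau)$ denote the last checkpoint with $t_k\le T\tau$. For a distribution $\pi_j$, write $g_j=f_{\pi_j}-\langle f_{\pi_j},\pi_j\rangle$.

**Lemma 3.** *Consider finitely many times $0=\tau_0<\tau_1<\cdots$ and distributions $\pi_0,\pi_1,\dots$. Stage $j$ is the interval $[\tau_j,\tau_{j+1})$, and the last stage is unbounded. Let $\xi_\tau:\mathcal X\to\mathbb R$ be continuous in $\tau$, with $\xi_0=-c$ and slope $g_j$ during stage $j$. Suppose that $\xi_\tau\le0$ always, and that $\xi_\tau=0$ on the support of $\pi_j$ throughout stage $j$. Then, as $T\to\infty$:*

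*(a) $T^{-1}\log p(\tau)\to\xi_\tau$, uniformly on bounded time intervals;*

*(b) $F(p(\tau))\to F(\pi_j)$ for every $\tau$ in the interior of stage $j$.*

*Proof.* Take any sequence $T\to\infty$, with arbitrary admissible schedules. One step changes $\log p_k(x)$ by at most $nC^M\eta_k$. By the Arzelà–Ascoli theorem, along a subsequence $T^{-1}\log p(\tau)$ converges locally uniformly to a continuous $\zeta_\tau$. We have $\zeta_0=-c$ and $\max_x\zeta_\tau(x)=0$.

Suppose that $\zeta=\xi$ on $[0,\sigma]$, with $\sigma$ in stage $j$. Let $A=\{x:\xi_\sigma(x)=0\}$. Since $\xi$ remains nonpositive after $\sigma$, we have $g_j\le0$ on $A$. Choose $\sigma'>\sigma$ in the same stage such that $\zeta<0$ outside $A$ on $[\sigma,\sigma']$. On this interval the mass outside $A$ vanishes uniformly, so

$$\langle f_{\pi_j},p(\tau)-\pi_j\rangle=\langle g_j,p(\tau)\rangle\le o(1).$$

The support of $\pi_j$ lies in $A$, so $\mathrm{KL}(\pi_j\Vert p(\sigma))=o(T)$. Inequality (4), started at $p(\sigma)$, gives

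$$\int_\sigma^{\sigma'}\langle f_{p(\tau)},\pi_j-p(\tau)\rangle\,d\tau\le o(1).$$

Add these two estimates. Since $|a^{n-1}-b^{n-1}|\ge|a-b|^{n-1}$ for $a,b\ge0$,

$$n\int_\sigma^{\sigma'}\!\!\int|S_{p(\tau)}-S_{\pi_j}|^n\,du\,d\tau\le\int_\sigma^{\sigma'}\langle f_{p(\tau)}-f_{\pi_j},\pi_j-p(\tau)\rangle\,d\tau\le o(1).$$

Consequently $f_{p(\tau)}\to f_{\pi_j}$ and $F(p(\tau))\to F(\pi_j)$ in $L^1([\sigma,\sigma'])$.

Each step changes $\log(p_k(x)/p_k(x'))$ by $\eta_k(f_k(x)-f_k(x'))$. Hence $\zeta_\tau-\xi_\tau$ is independent of $x$ on $[\sigma,\sigma']$. Both functions have maximum zero, so they agree there. By continuity they agree for all times, which proves (a).

For (b), the argument gives $L^1$ convergence of $F(p(\cdot))$ to $F(\pi_j)$ on an interval before $\tau$ and on an interval after it. Monotonicity of $F_k$ gives convergence at $\tau$. ∎

### A.5 Three objectives: proof of Theorem 2

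It suffices to treat $M=3$, since further objectives can be set identically to one. We identify designs with their objective vectors. Let $N$ be a large integer, and put $m=4nN$.

**Step 1: a layer with equal rewards.** Set $a_i=e^{i/N}$ for $1\le i\le m$, and $a_0=0$. We will choose $b_1>\dots>b_m>b_{m+1}=0$. Let $\pi$ be uniform on the designs $x_i=(a_i,a_i,b_i)$.

Put $A_k=a_k^2-a_{k-1}^2$ and $B_l=b_l-b_{l+1}$. The cell

$$\{u:\ a_{k-1}<\max(u_1,u_2)\le a_k,\ \ b_{l+1}<u_3\le b_l\}$$

has volume $A_kB_l$ and is covered by $x_i$ exactly when $k\le i\le l$. Therefore

$$f_\pi(x_{i+1})-f_\pi(x_i)=A_{i+1}\sum_{l>i}B_l\,\phi'\Big(\frac{l-i}m\Big)-B_i\sum_{k\le i}A_k\,\phi'\Big(\frac{i-k+1}m\Big).$$

Starting from $B_m=1$, choose $B_{m-1},\dots,B_1$ successively to make these differences zero. They are positive because $\phi'(1/m)>0$. Rescale the $b_i$ so that the volumes $v_i=a_i^2b_i$ have maximum one. Let $\lambda$ be the common value of $f_\pi(x_i)$.

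The boxes of $x_i$ and $x_l$ overlap in volume $e^{-2|i-l|/N}v_{\max(i,l)}$. Thus $\int_{R(x_i)}S_\pi\le(1+N)/m\le1/(2n)$. Applying $\phi'(s)\ge n-n(n-1)s$ to a design of volume one gives $\lambda\ge n/2$. Since $\lambda\le nv_i$, every $v_i$ is at least $1/2$.

For each $i$, at least $N$ indices $l$ satisfy $|i-l|\le N$. So $\int_{R(x_i)}S_\pi\ge1/(8e^2n)$. Using $\phi'(s)\le n-ns$, we conclude that

$$\frac n2\le\lambda\le nv_i-\frac1{8e^2}\qquad\text{for all }i. \tag{8}$$

**Step 2: trading the first two objectives.** Define $h_i(\theta)=f_\pi(a_ie^\theta,a_ie^{-\theta},b_i)$, an even function of $\theta$. We claim that

$$h_i(\theta)\ge\lambda,\qquad h_i(1/N)\le\lambda\Big(1+\frac1{2N^2}\Big),\qquad h_i(8n)\ge\lambda+\frac1{100}. \tag{9}$$

The function $W(s)=\int_0^{b_i}\phi'(S_\pi(s,s,u_3))\,du_3$ is nondecreasing. The value $h_i(\theta)$ is the integral of $W(\max(u_1,u_2))$ over $[0,a_ie^\theta]\times[0,a_ie^{-\theta}]$.

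For $\theta>0$, this rectangle arises from $[0,a_i]^2$ by exchanging two regions of equal area $a_i^2(1-e^{-\theta})$. On the removed region, $\max(u_1,u_2)$ lies in $(a_ie^{-\theta},a_i]$. On the added region it lies in $(a_i,a_ie^\theta]$. This proves the first inequality.

When $\theta=1/N$, the coverage probabilities on these two regions differ by at most $1/m$ at each height $u_3$. Since $|\phi''|\le n(n-1)$,

$$h_i(1/N)-\lambda\le\frac{v_i}N\cdot\frac{n(n-1)}m\le\frac n{4N^2}\le\frac\lambda{2N^2}.$$

Finally, $S_\pi$ vanishes for $u_1>a_m=e^{4n}$. Hence $h_i(8n)\ge nv_i-ne^{-4n}$, and (8) gives the third inequality.

**Step 3: successive layers.** Put $\gamma=1+N^{-2}$, $J=8nN$, and

$$H_j=\operatorname{diag}(e^{j/N},e^{-j/N},\gamma^j).$$

For $0\le j\le J$, let $\pi_j$ be uniform on $Y_j=\{H_jx_i\}_{i\le m}$. A change of variables gives $f_{\pi_j}(H_jy)=\gamma^jf_\pi(y)$ and $F(\pi_j)=\gamma^jF(\pi)$.

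The integrand $\phi'(S_\pi)$ is nondecreasing in $u_3$. So $f_\pi(H_dx_i)\ge\gamma^dh_i(d/N)$ for $d\ge0$, and $f_\pi(H_{-1}x_i)\le\gamma^{-1}h_i(1/N)$. Together with (9), this gives

$$g_j=0\text{ on }Y_j,\qquad g_j>0\text{ on }Y_l\ (l>j),\qquad g_j<0\text{ on }Y_{j-1},\qquad g_0\ge\tfrac1{100}\text{ on }Y_J. \tag{10}$$

Since $F(\pi)\le n$, the total gain across the layers is

$$G:=F(\pi_J)-F(\pi_0)\le n(e^{8n/N}-1).$$

Set $\sigma=1/(300n\Lambda)$, and fix $N$ so large that $G<\sigma/(4\Lambda)$.

Add one design $x^*$ that dominates all the others. Choose its volume $V\ge2n+2$ so large that $g_j(x^*)\ge1$ for all $j\le J$. Put $Y_{J+1}=\{x^*\}$ and $\pi_{J+1}=\delta_{x^*}$. Since $\phi'(1)=0$, we have $g_{J+1}\equiv0$.

**Step 4: the pretrained distribution.** Give stage $j\le J$ duration $\rho^j$, where $0<\rho\le1/2$. For $x\in Y_l$, define

$$c(x)=\sum_{j<l}\rho^jg_j(x).$$

Then $c=0$ on $Y_0$, $c\ge g_0>0$ elsewhere, and $c(x^*)\le2nV$.

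By (10), for $x\in Y_l$ the function $\xi_\tau(x)$ is negative before stage $l$ and zero during it. If $l<J$, it decreases strictly during stage $l+1$. It stays negative afterwards when $\rho$ is small enough, because the remaining bounded stages have total duration at most $2\rho^{l+2}$ and the final stage has slope zero. On $Y_J$ it remains zero in the final stage. Fix such a $\rho$, and take $p_0\propto e^{-Tc}$. Lemma 3 applies, and $p_0\to\pi_0$.

**Step 5: comparison.** Choose $\tau'$ inside stage $J$ and $\tau''$ inside the final stage. Let $p_k=p(\tau')$. By Lemma 3(b),

$$F_k-F_0=G+o(1).$$

By Lemma 3(a), the checkpoints between $p(\tau')$ and $p(\tau'')$ put mass $1-o(1)$ on $Y_J\cup\{x^*\}$, where $c\ge1/100$. Every later checkpoint has $F_j\ge V-o(1)$. For these, concavity gives

$$\langle c,p_j\rangle\ge\langle g_0,p_j\rangle\ge F_j-F(\pi_0)\ge1 .$$

Thus (7) yields $\inf_{j\ge k}K(p_j)\ge T/100-o(T)$.

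Now take $q=(1-s)\pi_0+s\delta_{x^*}$ with $s=\sigma/V$. Then

$$F(q)-F(\pi_0)=\phi(s)\,(V-F(\pi_0))\ge\frac\sigma2,\qquad K(q)\le2n\sigma T+O(1)=\frac T{150\Lambda}+O(1).$$

Both assertions of Theorem 2 hold for sufficiently large $T$. ∎

### A.6 Mixtures: proof of Theorem 3(b)

Let $M$ be a sufficiently large constant multiple of $n/\epsilon$, rounded up. Put $\nu=(1-n/M)/n$. The instance has three kinds of designs:

- The design $x_0$ has objective vector $0$ and cost $c(x_0)=0$.
- For $i\le M$, the design $x_i$ has coordinate $i$ equal to $1+1/n$ and all others equal to $1$. Its cost is $n+1$.
- For $i\le M$, the design $x_i'$ has coordinate $i$ equal to $\nu M^{M-1}$ and all others equal to $1/M$. Its cost is $1$.

The box of $x_i$ consists of the shared core $[0,1]^M$ and a petal of volume $1/n$. These petals are disjoint. The box of $x_i'$ has volume $\nu$. Its part with $u_i>2$ has volume $\nu-2M^{1-M}$ and is covered by no other design.

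Take $p_0\propto e^{-Tc}$. Every checkpoint is invariant under permutations of the indices. For any such distribution $p$, we have $S_p\le p(x_i)+p(x_i')\le1/M$ on the petal of $x_i$. Hence

$$f_p(x_i)\ge(1-1/M)^{n-1}>1-n/M\ge f_p(x_i'). \tag{11}$$

Apply Lemma 3 with $\pi_0=\delta_{x_0}$, $\tau_1=1$, and $\pi_1$ uniform on the $x_i$. We have $g_0(x_i)=n+1$ and $g_0(x_i')=1-n/M$. By (11), $g_1$ is negative on the $x_i'$, and it is also negative on $x_0$. So the hypotheses hold, and $\xi_\tau(x_i')\le-n/M$ for all $\tau$.

The designs $x_i'$ therefore have mass $o(1)$ up to $p(2)$, and at that checkpoint the ratio $p(x_i')/p(x_i)$ is $o(1)$. By (11), this ratio never increases. Their mass is thus $o(1)$ at every checkpoint.

Let $p$ be any mixture of checkpoints, and let $\theta$ be its total mass on the $x_i$. The core contributes at most $1$ to $F(p)$, and the petals contribute at most $\theta$ because $\phi(s)\le ns$. With (7), this gives

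$$F(p)\le1+\theta+o(1),\qquad K(p)\ge T(n+1)\theta-O(1). \tag{12}$$

Let $q$ spread mass $s=\omega_*/n$ uniformly over the $x_i$ and mass $1-s$ uniformly over the $x_i'$. Then $K(q)=T(1+\omega_*)+O(1)$, and

$$F(q)\ge\phi(s)+\frac Mn\,\phi\Big(\frac sM\Big)+M(\nu-2M^{1-M})\,\phi\Big(\frac{1-s}M\Big)\ge1+\phi(s)-O(n/M).$$

Our choice of $M$ makes the last error at most $\epsilon/10$. Also, $\phi(s)\ge1-e^{-\omega_*}>0.6$.

If $F(p)\ge F(q)-\epsilon/10$, then (12) forces $\theta\ge(1-\epsilon/2)(1-e^{-\omega_*})$ for large $T$. Consequently,

$$\frac{K(p)}{K(q)+\Delta_n}\ge\Big(1-\frac\epsilon2\Big)(n+1)\frac{1-e^{-\omega_*}}{1+\omega_*}-o(1)\ge(1-\epsilon)\,\kappa(n+1).$$

It remains to consider the averages. The value $F(\bar p_k)$ is $o(1)$ while $t_k\le T/2$, and it changes by $O(1/T)$ per step afterwards. By part (a), its lower limit as $k\to\infty$ is at least $F(q)$. Some average therefore has $F(\bar p_k)\in[F(q)-\epsilon/10,\,F(q)]$, and the preceding bound applies to it. ∎
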